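# On calibrated weights for local fitting under irregular designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Einbeck and Augustin showed that weighting a local polynomial fit by the inverse design density removes the design term from its bias, provided that the density is known, positive and smooth and that $nh^3\to\infty$. For polynomial kernels such as Epanechnikov's, we obtain the same bias and variance from one vector of nonnegative weights computed from the predictors. The expansions hold for every design distribution with an absolutely continuous part, in probability at a target point drawn from that part. With one predictor, they also hold at each point where the density is continuous and positive, and the weights are explicit and change no leverage value by more than a prescribed factor. For the Epanechnikov kernel the bandwidth condition becomes $nh^{3/2}\to\infty$, and for the local constant fit at a random target point no nonnegative weights permit a weaker one. With several predictors and product kernels, the weights solve a nonconvex problem, and the corresponding condition is sharp up to a logarithmic factor.

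**Key Words:** Bias reduction, calibration, local polynomial modelling, leverage values, Horvitz-Thompson estimator, post-stratification.

## 1 Introduction

How much must be known about the design before weighting can remove its effect on a local fit? Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, with $m(x)=E(Y|X=x)$ and $\sigma^2(x)=\mathrm{Var}(Y|X=x)$. Given a kernel $K$, a bandwidth $h$ and weights $\alpha_i\ge0$, consider

$$\min_\beta\ \sum_{i=1}^n\alpha_i\,K\Big(\frac{x_i-x}{h}\Big)\Big(y_i-\sum_{|a|\le p}\beta_a(x_i-x)^a\Big)^2,\tag{1}$$

where $a$ is a multi-index. The derivative $m^{(j)}(x)$, $|j|\le p$, is estimated by $\hat m^{(j)}(x,\alpha)=j!\hat\beta_j$. The weights may depend on $\mathbb X=(x_1,\dots,x_n)$, but the same weights have to serve all target points $x$.

Einbeck & Augustin (2005, 2009) analyzed (1) for $d=1$ and $\alpha_i=\alpha(x_i)$. They assumed that $\alpha$ and the design density $f$ are continuously differentiable and nonzero at $x$, and that $nh^3\to\infty$. For symmetric $K$ and even $p-j$, the leading bias then contains a multiple of $\alpha'/\alpha+f'/f$. For instance, $p=0$ gives

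$$\mathrm{Bias}(\hat m(x,\alpha)|\mathbb X)=h^2\Big[\frac{m''(x)}2+\Big(\frac{\alpha'(x)}{\alpha(x)}+\frac{f'(x)}{f(x)}\Big)m'(x)\Big]\int u^2K(u)\,du+o_P(h^2).\tag{2}$$

The choice $\alpha=1/f$ deletes the design term and leaves the leading variance unchanged, in analogy with the theorem of Horvitz & Thompson (1952). Einbeck and Augustin pointed out two difficulties: their result does not cover an estimated density, and inverse density weights can give outlying predictors a very large influence. They therefore advised against general use of these weights.

Estimated inverse densities have been placed inside kernel sums by Mack & Müller (1989), Jones, Davies & Park (1994), Müller (1997) and Linton & Jacho-Chávez (2010), for smooth positive $f$. In the related problem of estimating an integral, Delyon & Portier (2016) showed that an estimate of a smooth density can do better than the density itself. Holzmann & Meister (2026) estimate integrals of regression functions without smoothness of $f$, assuming that it is bounded above and below on a convex support; their weights may be negative. The design term in (2) can also be removed by raising the degree (Fan, 1992; Ruppert & Wand, 1994), or by computing new weights for each $x$ (Hall, Wolff & Yao, 1999). Our question is what a single weight vector can achieve at a given degree.

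We work with product kernels that are polynomial on their support and vanish to order $\gamma$ at its edge, so that $\gamma=1$ for the Epanechnikov kernel. We show that the optimal expansions of Einbeck and Augustin can be attained without knowledge, smoothness or bounds of $f$, in probability at a target point drawn from $f$. The support may even be nowhere dense, in which case the true weights $1/f$ can fail. The relevant bandwidth condition is $nh^{d+1/(\gamma+1)}\to\infty$. It is sufficient for $d=1$, sufficient up to a power of $\log n$ for $d\ge2$, and necessary for $p=0$. The true weights need $nh^{d+2}\to\infty$ even under a uniform design.

Section 2 constructs the weights and states their properties. Section 3 compares them with the true inverse density and gives the lower bound. Section 4 discusses the connection with sampling theory, and Section 5 concludes. Assumptions and proofs are in the appendices.

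## 2 Properties of the calibrated local smoother

Assumptions (i) to (iii) of Appendix A are in force unless stated otherwise. Let $F$ be the distribution of $X$, and let $f$ be the density of its absolutely continuous part. We write $\lambda$ or $|\cdot|$ for Lebesgue measure and call $x+[-h,h]^d$ the *window* of $x$. Put $u_i=(x_i-x)/h$, $U(u)=(u^a)_{|a|\le p}$, and

$$\mu_a=\int u^aK,\qquad S=\int UU^TK,\qquad S^*=\int UU^TK^2,\qquad c_a=\int Uu^aK .$$

Let $e_j$ be the unit vector belonging to the monomial $u^j$.

We call the weights *design-free at $x$* if (1) has a unique solution with probability tending to one and, for all $|j|\le p$,

$$\mathrm{Bias}(\hat m^{(j)}(x,\alpha)|\mathbb X)=j!\sum_{p+1\le|a|\le p+2}e_j^TS^{-1}c_a\frac{m^{(a)}(x)}{a!}h^{|a|-|j|}+o_P(h^{p+2-|j|}),\tag{3}$$

$$\mathrm{Var}(\hat m^{(j)}(x,\alpha)|\mathbb X)=e_j^TS^{-1}S^*S^{-1}e_j\,\frac{(j!)^2\sigma^2(x)}{f(x)\,nh^{d+2|j|}}+o_P\Big(\frac1{nh^{d+2|j|}}\Big).\tag{4}$$

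By symmetry, the terms of (3) with odd $|a|-|j|$ vanish. For $d=1$ these are the expansions attained by $\alpha=1/f$ under the assumptions of Einbeck and Augustin. For $p=0$ they say that a convex combination of the responses has the asymptotic bias and variance of the local linear estimator.

If $\int f>0$, a *typical point* is a random point $\xi$ with density $f/\int f$, independent of the sample. For absolutely continuous $F$ it is just a new draw of the predictor. The weights are *design-free at a typical point* if the above holds with $x=\xi$, where probability refers to the sample and $\xi$ jointly.

Our weights are built to control the moment defect

$$\mathcal E(x)=\max_{|a|\le2p+2}\Big|h^{-d}\sum_{i=1}^n\alpha_iK(u_i)u_i^a-\mu_a\Big|.\tag{5}$$

We put $r=\deg K_0+2p+2$, where $K_0$ is the univariate factor of $K$.

### 2.1 Asymptotic bias and variance for one predictor

Let $d=1$. Fix $\varepsilon\in(0,1)$, and choose lengths $\delta\le h$ and $\eta\ge2h$, both integer powers of two. We start from the pilot estimate

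$$\hat f(t)=\frac1{2n\eta}\sum_{i=1}^ne^{-|t-x_i|/\eta}.\tag{6}$$

Call a half-open dyadic interval $I$ *admissible* if exactly one polynomial $q_I$ of degree at most $r$ satisfies

$$\sum_{x_i\in I}\frac{q_I(x_i)}{n\hat f(x_i)}\,x_i^l=\int_It^l\,dt,\qquad l=0,\dots,r,\tag{7}$$

and if $|q_I-1|\le\varepsilon$ on $I$.

Begin with the dyadic intervals of length $\eta$. Halve an admissible interval whenever it is longer than $\delta$ and both halves are admissible, and repeat as long as possible. We call the resulting intervals *strata*. For $x_i$ in a stratum $I$, set

$$\alpha_i=\frac{q_I(x_i)}{n\hat f(x_i)}\ \text{ if $I$ is admissible},\qquad \alpha_i=\frac1{n\hat f(x_i)}\ \text{ otherwise.}$$

**Proposition 1.** *Let $d=1$, and suppose that*

$$\eta\to0,\qquad n\delta\to\infty,\qquad\delta^{\gamma+1}=o(h^{\gamma+2}).\tag{8}$$

*(a) If $F$ has a density near $x$ that is continuous and positive at $x$, the weights are design-free at $x$.*

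*(b) For every $F$ with $\int f>0$, the weights are design-free at a typical point.*

*(c) If $K$ is instead any symmetric Lipschitz density supported in $[-1,1]$, then (a) holds with $r=0$, provided that (8) is replaced by $\eta\to0$, $n\delta/\log n\to\infty$ and $\delta=o(h^2)$.*

Condition (8) can be met exactly when $nh^{1+1/(\gamma+1)}\to\infty$. One may then take $\eta\asymp h^{1/2}$ and $\delta\asymp(h^{1+1/(\gamma+1)}/n)^{1/2}$, neither of which depends on $F$. The conditions in (c) can be met whenever $nh^2/\log n\to\infty$, which is also weaker than $nh^3\to\infty$.

### 2.2 Leverage values

Let $l_i(\alpha)$ be the coefficient of $y_i$ in $\hat m(x_i,\alpha)$, and let $l_i(1)$ be its unweighted counterpart. The following bounds hold for every sample, including at boundary points and outlying predictors.

**Proposition 2.** *Let $d=1$, take the weights of Section 2.1, and put*

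$$\kappa=\frac{1+\varepsilon}{1-\varepsilon}\,e^{2h/\eta}.$$

*Any two weights in a common window have ratio at most $\kappa$. The weighted fit is uniquely defined exactly where the unweighted fit is, and at such design points*

$$\kappa^{-1}l_i(1)\le l_i(\alpha)\le\kappa\,l_i(1).$$

*For $p=0$, wherever the fit is defined, the coefficient of each response changes by at most the factor $\kappa$, and the conditional variance by at most $\kappa^2$.*

Taking $\varepsilon$ small and $h/\eta\to0$ brings $\kappa$ as close to one as desired, and Proposition 1 still applies. Thus removing the design term does not require inflated leverage values.

### 2.3 Several predictors

In one dimension only the two strata at the ends of a window contribute to (5). For $d\ge2$ the boundary of a window may cross many gaps in the design, and a different construction is needed.

Choose $\eta\to0$ with $\eta/h\to\infty$, and divide $\mathbb R^d$ into a grid of cubes of side $\eta$. In a cube $Q$ containing $N_Q\ge1$ predictors, put $\alpha_i=w_i|Q|/N_Q$. Let $Q^\circ$ be the set of points whose window lies in the interior of $Q$. We take for $w$ a measurable minimizer over $[0,2]^{N_Q}$ of

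$$J_Q(w)=\frac1{|Q|}\int_{Q^\circ}\min\Big\{1,\frac{\mathcal E(x)}h\Big\}dx+\frac1{N_Q}\sum_{x_i\in Q}(w_i-1)^2.\tag{9}$$

It exists because $J_Q$ is continuous in $w$ and measurable in the data. The truncation at one allows the weights to give up on windows that cannot be calibrated.

**Proposition 3.** *Let $d\ge1$ and $nh^{d+1/(\gamma+1)}\ge(\log n)^{4d}$. For every $F$ with $\int f>0$, the weights defined by (9) are design-free at a typical point.*

The usual bandwidths $h\asymp n^{-1/(d+2p+4)}$ satisfy this condition in every dimension, even for the uniform kernel.

## 3 Comparison with other weighting schemes

### 3.1 The true inverse density

Calibrated weights succeed in two situations where $1/f$ does not. Let $p=0$ in both.

First, let $X$ be uniform on $[0,1]^d$ and $m(t)=t_1$. The true weights are constant, and the bias at an interior point is $h\sum K(u_i)u_{i1}/\sum K(u_i)$. By the central limit theorem, it has exact order $h(nh^d)^{-1/2}$. Since (3) requires $o_P(h^2)$, the true weights are design-free only if $nh^{d+2}\to\infty$.

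Second, the true weights can fail at an ordinary bandwidth. Let $d=1$ and $\ell_k=2^{-4^k}$. Let $E_k$ be the set of $t$ for which the fractional part of $t/\ell_k$ is at least $2^{-k-1}$. Take $X$ uniform on $E=[0,1)\cap\bigcap_{k\ge1}E_k$, which has measure at least $1/2$, and $m(t)=t$. The true weights are again constant. Consider the subsequence $h=\ell_k/2$, $n=h^{-5}$.

With probability tending to $1/12$, the fractional part of $\xi/\ell_k$ lies in $[1/4,1/3]$ and the window of $\xi$ lies in $[0,1)\cap\bigcap_{i<k}E_i$. For $k\ge2$ the window then contains exactly one gap of $E_k$. On the $u$-scale this gap has length $2^{-k}$ and lies in $[-2/3,-1/4]$. The set $\bigcap_{i>k}E_i$ has period $\ell_{k+1}$ and density at least $1/2$. Hence

$$\int uK(u)1_E(\xi+hu)\,du\ge c\,2^{-k}-O(\ell_{k+1}/\ell_k)$$

for some $c>0$. The sampling error of this moment is $O_P(h^2)$. So, with probability bounded away from zero, the bias is at least of order $h/\sqrt{\log(1/h)}$. For the calibrated weights it is $o_P(h^2)$, by Proposition 1(b).

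### 3.2 A limit for all nonnegative weights

The next result applies even to weights chosen with knowledge of $F$ and $m$.

**Proposition 4.** *Let $X$ be uniform on $[0,1]^d$, $m(t)=t_1$, $\sigma^2\equiv1$ and $p=0$. For every $A>0$ there is $c>0$ such that, for all large $n$, the following holds with probability at least $3/4$. Simultaneously for all $\alpha\in[0,\infty)^n$, the set of $x\in[0,1]^d$ at which the fit is undefined, or*

$$\mathrm{Var}(\hat m(x,\alpha)|\mathbb X)>\frac A{nh^d},\qquad\text{or}\qquad|\mathrm{Bias}(\hat m(x,\alpha)|\mathbb X)|>\frac{c\,h}{(nh^d)^{\gamma+1}},$$

*has Lebesgue measure at least $c$.*

The last bound equals $ch^2(nh^{d+1/(\gamma+1)})^{-\gamma-1}$. Taking $A>\int K^2$ shows that, in this model, nonnegative weights can be design-free at a typical point only if $nh^{d+1/(\gamma+1)}\to\infty$. For $p=0$, the bandwidth condition of Proposition 1(b) is therefore sharp, and that of Proposition 3 is sharp up to the logarithm.

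## 4 Relation to sampling theory

Equation (7) is the linear calibration of Deville & Särndal (1992), with starting weights $1/(n\hat f(x_i))$ and Lebesgue moments as the known totals. Declining to split an interval corresponds to collapsing post-strata whose weights would become extreme.

Horvitz-Thompson weighting requires every unit to have a positive inclusion probability. The gaps in Section 3.1 violate this requirement. Calibration lets neighbouring observations represent a gap, and this is exact for the local moments as long as the kernel is one polynomial on the whole stratum.

In the elephant example of Basu (1971), a rarely selected unit receives an enormous weight. Einbeck and Augustin found the same problem in smoothing, and it led them to prefer constant weights or the robust weights of Einbeck, de André & Singer (2004). For one predictor, Propositions 1 and 2 show that the bias reduction is available while no observation receives more than $\kappa$ times the weight of another in its window.

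## 5 Conclusion

For polynomial product kernels, one nonnegative weight vector gives the design-free bias and the usual variance at a typical point, under any design with an absolutely continuous part. For one predictor, the weights are explicit and nearly preserve all leverage values.

The expansions are not claimed at boundary points or on the singular part of the design. For irregular designs they hold in probability, which by itself gives no bound on the integrated risk. For $d\ge2$ we have no efficient algorithm for (9) and no counterpart of Proposition 2, and a logarithmic gap remains. The lower bound is proved for $p=0$ only.

## A Assumptions

(i) $K(u)=\prod_{l=1}^dK_0(u_l)$, where $K_0$ is a symmetric probability density vanishing outside $[-1,1]$. On $[-1,1]$ it is a polynomial, positive in the interior, with zeros of exact order $\gamma\ge0$ at $\pm1$. The uniform, Epanechnikov, biweight and triweight kernels have $\gamma=0,1,2,3$.

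(ii) $m$ has continuous derivatives up to order $p+2$, and $\sigma^2$ is continuous. For statements at a fixed $x$, this is needed only near $x$.

(iii) $h\to0$ and $nh^d\to\infty$.

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

## B A reduction to local moments

Call $x$ a Lebesgue point if $|F-f(x)\lambda|(x+[-s,s]^d)=o(s^d)$ as $s\to0$. By the differentiation theorem for measures, $\lambda$-almost every point has this property.

**Lemma 1.** *Let $x$ be a Lebesgue point with $f(x)>0$, or a typical point. Nonnegative weights are design-free at $x$ if*

$$\mathcal E(x)=o_P(h)\tag{10}$$

*and*

$$\frac1{nh^d}\sum_{|u_i|_\infty\le1}\big(nf(x)\alpha_i-1\big)^2=o_P(1).\tag{11}$$

*Proof.* Put $H=\mathrm{diag}(h^{|a|})_{|a|\le p}$, $\beta_a=m^{(a)}(x)/a!$, and

$$R_n=h^{-d}\sum_i\alpha_iK(u_i)U(u_i)U(u_i)^T,\qquad\hat c_a=h^{-d}\sum_i\alpha_iK(u_i)U(u_i)u_i^a.$$

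By (10), $R_n=S+o_P(h)$, and $\hat c_a=c_a+o_P(h)$ for $|a|\le p+2$. The matrix $S$ is positive definite. The Taylor remainder of $m$ of order $p+2$ is $o(h^{p+2})$ uniformly on the window. The numbers $h^{-d}\alpha_iK(u_i)$ are nonnegative with sum $1+o_P(1)$. Therefore

$$H\big(E(\hat\beta|\mathbb X)-\beta\big)=R_n^{-1}\Big[\sum_{p+1\le|a|\le p+2}h^{|a|}\beta_a\hat c_a+o_P(h^{p+2})\Big],$$

which gives (3).

Next, $\mathrm{Var}(H\hat\beta|\mathbb X)=R_n^{-1}R_n^*R_n^{-1}$, where

$$nh^df(x)^2R_n^*=\frac1{nh^d}\sum_i\big(nf(x)\alpha_i\big)^2\sigma^2(x_i)K^2(u_i)U(u_i)U(u_i)^T.$$

The window contains $O_P(nh^d)$ points. By (11) and the Cauchy-Schwarz inequality, replacing $(nf(x)\alpha_i)^2$ by one changes the right side by $o_P(1)$. At a Lebesgue point the resulting matrix has mean tending to $f(x)\sigma^2(x)S^*$, and its entries have variance $O(1/(nh^d))$. This gives (4).

At a typical point, the statements about the Taylor remainder and the unweighted sums hold conditionally on almost every value of $\xi$. They therefore hold in joint probability, and the same calculation applies. ∎

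The proof also covers the kernels of Proposition 1(c).

## C Proofs of Propositions 1 and 2

Fix $x$ with $f(x)>0$; constants may depend on $f(x)$. Define

$$\omega_n(x)=\max_{y\in\{x-h,\,x,\,x+h\}}\ \sup_{0<s\le\sqrt\eta}\ \frac{|F-f(x)\lambda|([y-s,y+s])}{s}.$$

We first prove (10) and (11) when $\omega_n=\omega_n(x)\to0$, which also makes $x$ a Lebesgue point. The argument is valid along any subsequence.

**Pilot estimate.** For $|t-x|\le2\eta$, splitting the integral at $|z-x|=\sqrt\eta$ gives

$$|E\hat f(t)-f(x)|\le\frac C\eta\int e^{-|z-x|/\eta}\,|F-f(x)\lambda|(dz)\le C\omega_n+\frac C\eta e^{-1/\sqrt\eta}\to0.$$

Also $\mathrm{Var}\,\hat f(t)\le E\hat f(t)/(2n\eta)\to0$. The function $s\mapsto\log\hat f(x+\eta s)$ is 1-Lipschitz, so the convergence is uniform:

$$\zeta_n:=\sup_{|t-x|\le2\eta}|f(x)/\hat f(t)-1|=o_P(1).$$

**Admissibility.** For a dyadic interval $I\subset[x-2\eta,x+2\eta]$, let $P_0=1,P_1,\dots,P_r$ be the Legendre polynomials orthonormal for $dt/|I|$ on $I$. They are bounded on $I$ by a constant. With $F_n$ the empirical distribution, put

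$$b_I=\frac{|F-f(x)\lambda|(I)}{|I|},\qquad Z_I=\max_{k,l}\frac1{|I|}\Big|\int_IP_kP_l\,d(F_n-F)\Big|.$$

Then

$$EZ_I^2\le\frac{C(1+b_I)}{n|I|}.\tag{12}$$

In the Legendre basis, (7) is a linear system with right side $(1,0,\dots,0)^T$ and matrix $G_I=\big(|I|^{-1}\int_IP_kP_l\hat f^{-1}dF_n\big)_{k,l}$. If $\zeta_n\le1$, then $\|G_I-\mathrm{Id}\|\le C(\zeta_n+b_I+Z_I)$. Hence there is $c_0\in(0,1)$ such that

$$\zeta_n+b_I+Z_I\le c_0\ \Longrightarrow\ I\text{ is admissible and }\sup_I|q_I-1|\le C(\zeta_n+b_I+Z_I).\tag{13}$$

**Moments.** Let $y=x\pm h$. Consider the starting interval containing $y$, and both halves of each dyadic interval that contains $y$ and has length in $(\delta,\eta]$. Each such $I$ lies in $[y-2|I|,y+2|I|]$, so $b_I\le2\omega_n$ for large $n$. There are at most two of each length, so (12) gives $\sum_IEZ_I^2\le C/(n\delta)\to0$. By (13), all these intervals are admissible with probability tending to one. We work on this event.

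Both endpoints of the window then lie in strata of length $\delta$. Since $2h\le\eta$, every starting interval that meets the window contains one of its endpoints. So all strata meeting the window are admissible.

On a stratum containing neither endpoint, $K(u)u^a$ with $u=(t-x)/h$ is a polynomial in $t$ of degree at most $r$, and (7) integrates it exactly. On each of the two remaining strata it is $O((\delta/h)^\gamma)$, and the weights there are positive with sum $\delta$. Thus $\mathcal E(x)\le C(\delta/h)^{\gamma+1}=o(h)$, which is (10).

**Size of the weights.** The strata meeting the window lie in $[x-2h,x+2h]$. When $\zeta_n\le1/2$, the numbers $nf(x)\alpha_i$ in these strata lie between two positive constants. Since $\sum_{x_i\in I}\alpha_i=|I|$, such a stratum contains at most $Cn|I|$ points.

Fix $t\in(0,c_0/3)$. Among these strata, those with $b_I>t$ have total length at most $2h\omega_n/t$. Summing (12) over all dyadic subintervals of $[x-2h,x+2h]$ of length at least $\delta$, those with $b_I\le t<Z_I$ have expected total length at most $Ch/(n\delta t^2)$. The two kinds together therefore contain $o_P(nh)$ points. In the other strata, (13) gives $|nf(x)\alpha_i-1|\le Ct$ once $\zeta_n\le t$. So the left side of (11) is at most $Ct^2+o_P(1)$. Since $t$ is arbitrary, (11) follows.

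**Proof of Proposition 1.** In case (a) we have $\omega_n(x)\to0$, and Lemma 1 applies.

For (b), let

$$\Lambda_n(y)=\sup_{0<s\le\sqrt\eta}s^{-1}|F-f(y)\lambda|([y-s,y+s]).$$

Then

$$\omega_n(x)\le\max_{y\in\{x-h,x,x+h\}}\big\{\Lambda_n(y)+2|f(y)-f(x)|\big\}.$$

We have $\Lambda_n\to0$ almost everywhere, and hence in measure on bounded sets. By translation invariance, $\Lambda_n(\cdot\pm h)\to0$ in measure on bounded sets as well. Also $f(\cdot\pm h)\to f$ in $L^1$. Thus every subsequence has a further subsequence along which $\omega_n(x)\to0$ for almost every $x$. Along it, (10) and (11) hold for almost every $x$ with $f(x)>0$, and hence at $\xi$ by dominated convergence. They therefore hold at $\xi$ along the full sequence.

For (c), continuity gives $b_I\to0$ uniformly over $I\subset[x-2\eta,x+2\eta]$. There are $O(n)$ such dyadic intervals of length at least $\delta$. For each, Bernstein's inequality gives $P(Z_I>t)\le2e^{-ct^2n\delta}$ for $0<t\le1$. By (13), with probability tending to one all strata meeting the window are admissible and have length $\delta$. On each of them the weights sum to $\delta$, and $K(u)u^a$ oscillates by $O(\delta/h)$. Hence $\mathcal E(x)=O(\delta/h)=o(h)$. Condition (11) follows from (13). ∎

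**Proof of Proposition 2.** By (6), $\hat f(s)/\hat f(t)\le e^{|s-t|/\eta}$, and by construction $n\hat f(x_i)\alpha_i\in[1-\varepsilon,1+\varepsilon]$. This gives the ratio bound. Positive weights do not change the rank of the least squares problem.

At $x=x_i$, put $M(\alpha)=\sum_k\alpha_kK(u_k)U(u_k)U(u_k)^T$. Then $l_i(\alpha)=\alpha_iK(0)e_0^TM(\alpha)^{-1}e_0$, and

$$\kappa^{-1}\alpha_iM(1)\preceq M(\alpha)\preceq\kappa\,\alpha_iM(1).$$

Inverting gives the leverage bounds. For $p=0$, the coefficient of $y_i$ at any $x$ is $\alpha_iK(u_i)/\sum_k\alpha_kK(u_k)$, and the last assertions follow from the ratio bound. ∎

## D Proof of Proposition 3

We exhibit weights for which (9) is small. These comparison weights may depend on $F$, since the minimizer does at least as well.

Balancing Haar coefficients on dyadic rectangles was used to thin uniform samples by Dwivedi, Feldheim, Gurel-Gurevich & Ramdas (2019). Smirnov & Vershynin (2026) obtain low discrepancy from samples of general distributions. In those papers the measure to be approximated is the sampling distribution itself. Here it is Lebesgue measure, which may charge sets that are never sampled.

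We use the piecewise polynomial decomposition of Alpert (1993). Let $E_l$ be the orthogonal projection of $L^2[0,1)$ onto the functions that are polynomials of degree at most $r$ on each dyadic interval of length $2^{-l}$. Put $\Delta_{[0,1)}=E_1$, and $\Delta_I=1_I(E_{l+1}-E_l)$ for $|I|=2^{-l}<1$. For a dyadic rectangle $R=I_1\times\dots\times I_d$, put $\Delta_R=\Delta_{I_1}\otimes\dots\otimes\Delta_{I_d}$.

These are mutually orthogonal projections whose sum is the identity. An orthonormal basis $(e)$ of the range of $\Delta_R$ satisfies

$$\sum_ee(t)^2\le C\,1_R(t)/|R|.\tag{14}$$

For a finite signed measure $\nu$ we write $\Delta_R\nu=\sum_e(\int e\,d\nu)e$. Unmarked norms of functions are $L^2$ norms.

### D.1 Functions supported on a small set

The univariate case of the next lemma is a Calderón-Zygmund stopping argument. For sharp related results on univariate Haar functions, see Weigt (2018).

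**Lemma 2.** *To each Borel set $B\subset[0,1)^d$ one can assign a family $\mathcal R(B)$ of dyadic rectangles, increasing in $B$, whose union has measure at most $C|B|$, such that*

$$\Big\|\sum_{R\notin\mathcal R(B)}\Delta_Rv\Big\|\le\tfrac14\|v\|$$

*for every $v\in L^2$ vanishing outside $B$. Here $C$ depends only on $d$ and $r$.*

*Proof.* Fix $\theta\in(0,1)$ and put $c_\theta=(r+1)\sqrt{2\theta}$. We prove the statement by induction on $d$, with $C=\theta^{-d}$ and with $dc_\theta$ in place of $1/4$. Taking $\theta$ small then gives the lemma.

For $d=1$, consider the maximal dyadic intervals $J$ with $|J\cap B|>\theta|J|$, and let $\mathcal R(B)$ consist of these intervals and their dyadic subintervals. The $J$ cover $B$ up to a null set and have total length at most $|B|/\theta$. If $[0,1)$ is one of them, the sum is empty. Otherwise, maximality gives $|J\cap B|\le2\theta|J|$.

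The function $\varphi=\sum_{I\notin\mathcal R(B)}\Delta_Iv$ is a polynomial of degree at most $r$ on each $J$, so $\sup_J\varphi^2\le(r+1)^2|J|^{-1}\int_J\varphi^2$. It follows that $\|\varphi1_B\|\le c_\theta\|\varphi\|$, and hence

$$\|\varphi\|^2=\langle\varphi1_B,v\rangle\le c_\theta\|\varphi\|\,\|v\|.$$

For $d>1$, write $t=(t_1,t')$ and let $B^{t'}$ be the section of $B$ at $t'$. Define

$$B_I=\{t':I\in\mathcal R(B^{t'})\},\qquad\mathcal R(B)=\{I\times R':R'\in\mathcal R(B_I)\}.$$

This family increases with $B$. By monotonicity, the section of its union at $t_1$ is covered by $\mathcal R(\bigcup_{I\ni t_1}B_I)$, and so has measure at most $\theta^{1-d}|\bigcup_{I\ni t_1}B_I|$. By Fubini's theorem and the univariate case, the integral of this bound over $t_1$ is at most $\theta^{-d}|B|$.

Let $\Delta_I$ act on $t_1$, and split $\Delta_Iv=v_I'+v_I''$ with $v_I''=1_{B_I}(t')\Delta_Iv$. The univariate case, applied for each $t'$, gives $\sum_I\|v_I'\|^2\le c_\theta^2\|v\|^2$. The induction hypothesis, applied for each $I$ and $t_1$, gives

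$$\sum_I\sum_{R'\notin\mathcal R(B_I)}\|\Delta_{R'}v_I''\|^2\le(d-1)^2c_\theta^2\sum_I\|v_I''\|^2\le(d-1)^2c_\theta^2\|v\|^2.$$

Bessel's and Minkowski's inequalities now give the bound $dc_\theta\|v\|$. ∎

### D.2 Calibration outside a small set

**Lemma 3.** *Let $z_1,\dots,z_N$ be independent with law $\pi$ on $[0,1)^d$, and let $\pi_N$ be their empirical measure. Put $L=\log N$ and $s_N=L^{3d}/N$. Suppose that $N\to\infty$ and $\tau:=|\pi-\lambda|([0,1)^d)\to0$. Then there are $w\in[0,2]^N$ and a set $\Omega$, both random, with*

$$\frac1N\sum_i(w_i-1)^2=o_P(1),\qquad|\Omega|=o_P(1),$$

*such that $\nu=w\pi_N-\lambda$ satisfies $\Delta_R\nu=0$ whenever $R\not\subset\Omega$ and $|R|\ge s_N$. Here $w\pi_N$ gives mass $w_i/N$ to $z_i$.*

*Proof.* Let $g$ be the density of the absolutely continuous part of $\pi$. Let $B$ be the union of $\{|g-1|>1/4\}$ and a Lebesgue null set carrying the singular part. Then $|B|\le4\tau$ and $\pi(B)\le5\tau$. Put $b=1/g$ outside $B$ and $b=0$ on $B$. Then

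$$0\le b\le4/3,\qquad b\pi=1_{B^c}\lambda,\qquad\int(b-1)^2d\pi\le6\tau.$$

**Step 1: compensating for $B$.** We correct and truncate repeatedly, in the manner of Menshov's correction theorems. Start with $B_0=B$ and $v_0=-1_B$, and define

$$\psi_k=\sum_{R\notin\mathcal R(B_k)}\Delta_Rv_k,\qquad B_{k+1}=B_k\cup\{|\psi_k|>2^{-k-3}\},\qquad v_{k+1}=\psi_k1_{B_{k+1}}.$$

Lemma 2 gives $\|\psi_k\|\le4^{-k-1}|B|^{1/2}$. By Chebyshev's inequality, $|B_{k+1}\setminus B_k|\le4^{1-k}|B|$. So $B_\infty=\bigcup_kB_k$ has measure at most $7|B|$.

Let $\chi=-\sum_k\psi_k1_{B_{k+1}^c}$. It vanishes on $B$, and $|\chi|\le1/4$ and $\|\chi\|\le|B|^{1/2}$. Summing the identities $v_k-\psi_k1_{B_{k+1}^c}=(v_k-\psi_k)+v_{k+1}$ in $L^2$ gives

$$v_0+\chi=\sum_k(v_k-\psi_k).$$

The left side is the density of $b(1+\chi)\pi-\lambda$. Since $\mathcal R(B_k)\subset\mathcal R(B_\infty)$, we obtain

$$\Delta_R\big(b(1+\chi)\pi-\lambda\big)=0\qquad\text{for all }R\notin\mathcal R(B_\infty).\tag{15}$$

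**Step 2: the empirical Gram operator.** Let $V$ be the span of the ranges of the $\Delta_R$ with $R\notin\mathcal R(B_\infty)$ and $|R|\ge s_N$, and let $\Pi_V$ be the projection onto $V$. Each point lies in at most $(l+1)^{d-1}$ dyadic rectangles of volume $2^{-l}$. It therefore lies in at most $L_0=CL^d$ rectangles of volume at least $s_N$. By (14), an orthonormal basis of $V$ satisfies

$$\sum_ee(t)^2\le\Gamma:=CL^{d-1}/s_N=CNL^{-2d-1}.$$

In particular, $\dim V\le\Gamma$.

Define $G\varphi=\Pi_V(b\varphi\pi_N)$ for $\varphi\in V$. Then $\langle(EG)\varphi,\varphi\rangle=\|\varphi\|^2-\|\varphi1_B\|^2$. Lemma 2 gives

$$\|\varphi1_B\|^2=\langle\varphi,\Pi_V(\varphi1_B)\rangle\le\tfrac14\|\varphi\|\,\|\varphi1_B\|.$$

So the spectrum of $EG$ lies in $[15/16,1]$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Consider a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $M$, whose expectation has extreme eigenvalues $\lambda_-\le\lambda_+$. For $0<t<1$, its spectrum lies in $[(1-t)\lambda_-,(1+t)\lambda_+]$ except with probability at most $2D\exp(-t^2\lambda_-/(3M))$.

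Taking $t=1/5$ and $M=4\Gamma/(3N)$, we find that $\|G-\mathrm{Id}\|\le1/4$ except with probability at most $2\Gamma e^{-cN/\Gamma}\to0$. On the exceptional event take $w\equiv1$ and $\Omega=[0,1)^d$. The next step is carried out on its complement.

**Step 3: removing the sampling error.** Put $\rho_0=\Pi_V\big(b(1+\chi)\pi_N-\lambda\big)$. By (15) it has mean zero, so $E\|\rho_0\|^2\le4\Gamma/N$.

Let $V_0=V$. Given $\rho_k\in V_k$, obtain $V_{k+1}$ from $V_k$ by deleting the range of every $\Delta_R$ with $\|\Delta_R\rho_k\|_\infty>2^{-k-3}/L_0$. Put

$$\varphi_k=-\Pi_{V_{k+1}}\rho_k,\qquad\rho_{k+1}=\Pi_{V_{k+1}}(\rho_k+G\varphi_k)=\Pi_{V_{k+1}}(G-\mathrm{Id})\varphi_k.$$

Then $|\varphi_k|\le2^{-k-3}$ everywhere, and $\|\rho_k\|\le4^{-k}\|\rho_0\|$. So $\varphi=\sum_k\varphi_k$ satisfies $|\varphi|\le1/4$ and $\|\varphi\|\le2\|\rho_0\|$. By induction,

$$\rho_{k+1}=\Pi_{V_{k+1}}\big(\rho_0+G(\varphi_0+\dots+\varphi_k)\big).$$

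Hence $\Delta_R(\rho_0+G\varphi)=0$ for every rectangle of $V$ that is never deleted.

By (14), a rectangle deleted at step $k$ satisfies $|R|\le C4^kL_0^2\|\Delta_R\rho_k\|^2$. The total volume of the deleted rectangles is therefore at most $CL_0^2\|\rho_0\|^2=O_P(1/L)$. Let $\Omega$ be the union of these rectangles and those of $\mathcal R(B_\infty)$. Then $|\Omega|=o_P(1)$.

Finally, set

$$w_i=b(z_i)\big(1+\chi(z_i)+\varphi(z_i)\big)\in[0,2].$$

Then $\Pi_V\nu=\rho_0+G\varphi$, which gives the claim about $\Delta_R\nu$. The empirical mean squares of $b-1$ and $b\chi$ have expectation $O(\tau)$. That of $b\varphi$ is at most $\frac43\langle G\varphi,\varphi\rangle=o_P(1)$. ∎

### D.3 Completion of the proof

Fix a Lebesgue point $x_0$ with $f(x_0)>0$, and let $Q$ be the grid cube containing it. Then $N=N_Q$ satisfies $N/(n\eta^d)\to f(x_0)$ in probability. Rescale $Q$ to $[0,1)^d$, so that the bandwidth becomes $\bar h=h/\eta$. Given which observations fall in $Q$, they are independent, and their common law tends to $\lambda$ in total variation. Take $w$, $\nu$ and $\Omega$ from Lemma 3.

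For $x$ in the rescaled $Q^\circ$, the difference in (5) equals $\bar h^{-d}\int\Phi\,d\nu$, where

$$\Phi(t)=\prod_{l=1}^d\Phi_l(t_l),\qquad\Phi_l(t_l)=K_0\Big(\frac{t_l-x_l}{\bar h}\Big)\Big(\frac{t_l-x_l}{\bar h}\Big)^{a_l},$$

and $x_l$ here denotes the $l$-th coordinate of $x$.

If $I$ contains neither of the points $x_l\pm\bar h$, then $I\ne[0,1)$ and $\Phi_l$ is a polynomial of degree at most $r$ on $I$. So $\Delta_I\Phi_l=0$. If $I$ contains one of them, then

$$\|\Delta_I\Phi_l\|_\infty\le C\sup_I|\Phi_l|\le C(|I|/\bar h)^\gamma.$$

Consequently $\Delta_R\Phi=0$ unless $R$ contains a *corner* of the window, and always $\|\Delta_R\Phi\|_\infty\le C(|R|/\bar h^d)^\gamma$.

At any $t$ with $t_l\ne x_l\pm\bar h$ for all $l$, the sum $\sum_R\Delta_R\Phi(t)$ has finitely many nonzero terms and equals $\Phi(t)$. For almost every $x$ this covers all sample points. The sum also converges in $L^2$. Thus $\int\Phi\,d\nu=\sum_R\int\Delta_R\Phi\,d\nu$.

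If no corner of the window lies in $\Omega$, the terms with $|R|\ge s_N$ vanish, and

$$\mathcal E(x)\le C\bar h^{-d(\gamma+1)}\sum_{\text{corners }y}\ \sum_{R\ni y,\ |R|<s_N}|R|^\gamma|\nu|(R).$$

The rectangles of any one shape partition the cube, and $|\nu|$ has total mass at most 3. The integral of the right side over $x$ is therefore at most

$$C\bar h^{-d(\gamma+1)}\sum_{2^{-l}<s_N}(l+1)^{d-1}2^{-l(\gamma+1)}\le CL^{d-1}\Big(\frac{L^{3d}}{N\bar h^d}\Big)^{\gamma+1}=O_P\Big(\frac h{\log n}\Big).$$

The last step uses $L\le\log n$, $N\bar h^d/(nh^d)\to f(x_0)$ and the bandwidth condition. The points $x$ having a corner in $\Omega$ have measure at most $2^d|\Omega|$. Hence $\min_wJ_Q(w)=o_P(1)$.

By dominated convergence, the same holds for the cube $Q$ containing $\xi$, and for this cube $nf(\xi)|Q|/N_Q\to1$ in probability. From now on, $w$ is the minimizer.

The cube averages of $f$ converge to $f$ in $L^1$. We can therefore couple $\xi$, independently of the sample, with a point $\xi'$ that is uniform on the same cube $Q$, in such a way that $P(\xi\ne\xi')\to0$. Since $h/\eta\to0$, we have $\xi'\in Q^\circ$ with probability tending to one.

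The first term of (9) and Markov's inequality give $\mathcal E(\xi')=o_P(h)$, and hence (10) at $\xi$. By Fubini's theorem,

$$\frac1{|Q|}\int_{Q^\circ}\frac1{nh^d}\sum_{|u_i|_\infty\le1}(w_i-1)^2\,dx\le\frac{2^dN_Q}{n|Q|}\,J_Q(w)=o_P(1).$$

So the integrand is $o_P(1)$ at $\xi'$, and hence at $\xi$. Since $nf(\xi)\alpha_i=w_i\,nf(\xi)|Q|/N_Q$ and the window contains $O_P(nh^d)$ points, (11) follows. Lemma 1 completes the proof. ∎

## E Proof of Proposition 4

As in the discrepancy bound of Roth (1954), we test on boxes so small that individual observations cannot cancel. Put $N=nh^d$ and

$$D(x)=\sum_i\alpha_iK(u_i),\qquad T(x)=\sum_i\alpha_iK(u_i)u_{i1}.$$

The bias is $hT/D$, and the variance is $\sum_i\alpha_i^2K^2(u_i)/D^2$. Let $Z$ be the set in the proposition.

We use two small constants. First we choose $\tau\le1/8$, with $1/\tau$ an integer, in terms of $A$. Then we choose $\zeta$ in terms of $A$ and $\tau$. Put $s=(\zeta/n)^{1/d}$, so that $s/h\to0$.

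**Regular blocks.** Divide space into *cells* of side $\tau h$. From the cells in $[0,1]^d$, form $\lfloor1/(10h)\rfloor^d$ disjoint cubic *blocks* of side $10h$.

Call $x_i$ *isolated* if it is farther than $s$ from the boundary of its cell, and every corner of its window is farther than $2(r+1)s$ from every corner of the window of any other predictor. Distances are in the maximum norm. The expected number of non-isolated points in a block is at most $(C\zeta+o(1))N$.

Call a block *regular* if it contains at most $\sqrt\zeta N$ non-isolated points, and every cell within distance $2\tau h$ of it contains at most $2\tau^dN$ points. By the inequalities of Markov and Chebyshev, each block is regular with probability at least $7/8$ for small $\zeta$ and large $n$. So, with probability at least $3/4$, at least half of the blocks are regular. This event does not involve $\alpha$. It suffices to show that $Z$ has measure at least $ch^d$ in each regular block.

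**The heaviest cell.** In a regular block, choose a cell $\mathcal C=y+[0,\tau h]^d$ of largest total weight $W$. If $W=0$, the fit is undefined in the middle of the block and we are done. So let $W>0$.

Reflecting coordinates changes at most the sign of the bias. We may thus assume that $\mathcal Y=y+[0,4h]^d$ lies in the block. Its total weight is at most $(4/\tau)^dW$.

If the cube $y+[(1-2\tau)h,(1-\tau)h]^d$ lies in $Z$, we are done. Otherwise choose $x\notin Z$ in this cube. The part of its window outside $\mathcal Y$ contains at most $C_d\tau N$ points, where $C_d$ depends only on $d$. By the Cauchy-Schwarz inequality and the variance bound at $x$, these points contribute at most $(C_d\tau A)^{1/2}D(x)$ to $D(x)$. Choose $\tau$ with $C_d\tau A\le1/4$. Then

$$D(x)\le2\|K\|_\infty(4/\tau)^dW.$$

For $x_i\in\mathcal C$, all coordinates of $u_i$ lie in $[-1+\tau,-1+3\tau]$, so $K(u_i)$ is bounded below. Using the variance bound again gives

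$$\sum_{x_i\in\mathcal C}\alpha_i^2\le C_1W^2/N,\tag{16}$$

where $C_1$ does not depend on $\zeta$.

By (16), the non-isolated points of $\mathcal C$ carry weight at most $(C_1\sqrt\zeta)^{1/2}W$, which is at most $W/4$ for small $\zeta$. The points with $\alpha_i<W/(8\tau^dN)$ carry at most $W/4$. Call the remaining points of $\mathcal C$ *heavy*. They carry at least $W/2$, so by (16) there are at least $N/(4C_1)$ of them.

**Bias near a corner.** Let $x_i$ be heavy, and let $z\in x_i+(h-s,h-s/2]^d$. Consider the nodes $z+sl$, $l\in\{0,\dots,r+1\}^d$. All lie within $(r+1)s$ of the corner $x_i+(h,\dots,h)$. Apply to $T$ at $z$ the forward difference of order $r+1$ and step $s$ in every coordinate.

For $k\ne i$, isolation provides a coordinate in which the $k$-th term of $T$ is a single polynomial of degree at most $r$ over the range of the nodes. The difference annihilates that term. The $i$-th term vanishes at all nodes except $z$. By assumption (i), its modulus at $z$ is at least

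$$c\,\alpha_i(s/h)^{\gamma d}=c\,\alpha_i(\zeta/N)^\gamma.$$

Hence $|T|\ge cWN^{-\gamma-1}$ at some node.

Since $x_i$ is farther than $s$ from the boundary of $\mathcal C$, the windows of all nodes lie in $\mathcal Y$ for large $n$. So $D\le CW$ at every node, and at some node the bias has modulus at least $chN^{-\gamma-1}$. If the constant in the proposition is small enough, that node belongs to $Z$.

The translates by $sl$ of the cube of admissible $z$ are disjoint. Therefore $Z$ has measure at least $(s/2)^d$ within distance $(r+1)s$ of the corner. By isolation, these neighbourhoods are disjoint for different heavy points, and they lie in the block. The measure of $Z$ in the block is thus at least

$$\frac N{4C_1}\cdot\frac\zeta{2^dn}=ch^d.\qquad∎$$
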